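# The Minimum Width of Neural Networks with Continuous Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feed-forward network with input dimension $d_x$ and output dimension $d_y$ cannot have the universal approximation property (UAP) below the critical width $w^*_{\min}=\max(d_x,d_y)$. Cai (2023) reached this width in the uniform norm with a discontinuous activation and asked whether continuous activations can reach it. We answer the question for every pair $(d_x,d_y)$. The central case is that of scalar functions. For $d_x\ge3$, we construct one Lipschitz function that no network of width $d_x$ approximates, at any depth, even if each neuron chooses its own continuous activation. The best possible width is therefore $d_x+1$, and this is the exact minimum width of GELU, SiLU and Mish networks. For $d_x=2$, in contrast, leaky-ReLU+ABS networks of width two are universal. In general, the critical width is attainable exactly when $d_x=1$, or $(d_x,d_y)=(2,1)$, or $d_y\ge2d_x$, or $d_y=2d_x-1$ with $d_x\ge4$ even. The scalar lower bound comes from a pattern of linking numbers in persistent homology that folding cannot create.

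## 1 Introduction

Sufficiently wide neural networks approximate every continuous function on a compact domain (Cybenko, 1989; Leshno et al., 1993). Depth can replace width, but only down to a threshold (Lu et al., 2017). For uniform approximation ($C$-UAP) of scalar functions by ReLU networks, the threshold is $d_x+1$ (Hanin & Sellke, 2017).

Cai (2023) studied how low the threshold can be when the activations may be chosen freely. The answer is $w^*_{\min}=\max(d_x,d_y)$, in both the $L^p$ norm and the uniform norm. In $L^p$, it is attained by leaky-ReLU together with the absolute value (ABS). In the uniform norm, the construction uses the floor function unless $d_x=1$. Whether this discontinuity is necessary was left open.

The usual lower bounds do not apply to this question. They use monotonicity to replace the hidden layers by injective maps, whereas a nonmonotone activation folds space. For example, $\|x\|^2$ is the standard counterexample at width $d_x$, yet one layer of $d_x$ squaring neurons computes it exactly. The same gap affects common activations such as GELU and SiLU.

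In this paper, we determine when folding is enough. Table 1 summarizes the results.

**Table 1.** Minimum width for $C$-UAP. "Continuous" means the optimum over all continuous activations.

| Dimensions | Activation | Minimum width | Reference |
|---|---|---|---|
| $d_y=1$ | ReLU | $d_x+1$ | Hanin & Sellke (2017) |
| all | UOE+FLOOR | $w^*_{\min}$ | Cai (2023) |
| $d_x=1$ | UOE (continuous) | $w^*_{\min}$ | Cai (2023) |
| $d_y>2d_x$ | Leaky-ReLU | $w^*_{\min}$ | Hwang (2025) |
| $d_x\ge3$, $d_y=1$ | Continuous | $d_x+1$ | **Theorem 1** |
| $d_x=2$, $d_y=1$ | Leaky-ReLU+ABS | $2$ | **Theorem 1** |
| $d_y=2d_x\ge4$, or $d_y=2d_x-1$ with $d_x\ge4$ even | Leaky-ReLU+ABS | $w^*_{\min}$ | **Theorem 3** |
| all remaining pairs | Continuous | $>w^*_{\min}$ | **Theorem 3** |

### 1.1 Contributions

1) We find the minimum width for scalar functions over all continuous activations. The lower bound needs no monotonicity.
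2) We classify the dimensions in which continuous activations attain the critical width, which settles Cai's question.
3) We show that continuous activations save at most one neuron over leaky-ReLU, and give a range in which ABS saves exactly one.

### 1.2 Related work

**Lower bounds.** Johnson (2019) proved the bound $d_x+1$ for activations that are uniform limits of injective functions. Kim et al. (2024) and Rochau et al. (2024) showed that such monotone activations miss the critical width when $d_y\le2d_x$. Hwang (2025) proved that they need width four when $d_x=d_y=2$. Chu & Weinkove (2026) extended this to $d_x+\min(d_x,d_y)$ for $d_x\in\{2,3,4,7,8\}$. Ren & Lim (2026) derived the bound $d_x+1$ from linking numbers. All these bounds assume monotonicity.

**Upper bounds.** Width $d_x+d_y$ suffices for ReLU (Hanin & Sellke, 2017), and Kidger & Lyons (2020) treated general activations at slightly larger width. Park et al. (2021) and Cai (2023) went lower with discontinuous encoders. Our constructions use the fact that leaky-ReLU networks of width $d$ approximate diffeomorphisms of $\mathbb R^d$ (Duan et al., 2022; Hwang, 2025).

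**Topological tools.** We use persistent homology groups (Edelsbrunner et al., 2002). Linking numbers along a filtration were studied by Edelsbrunner & Zomorodian (2003). Lemma 7 is the crimping argument of one-dimensional map folding (Arkin et al., 2004). Lemma 12 adapts known double- and triple-point obstructions to lifting a map to an embedding (Giller, 1982; Akhmetiev et al., 2002). The main new ingredient is Lemma 9.

### 1.3 Organization

Section 2 states the results. Sections 3 and 4 treat scalar functions in dimension two and in higher dimensions. Section 5 treats vector outputs, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Main results

Write $n=d_x$, $m=d_y$ and $\mathcal K=[0,1]^n$. A network of width $N$ is a map

$$f_L(x)=W_{L+1}\sigma_L\big(W_L\cdots\sigma_1(W_1x+b_1)\cdots+b_L\big)+b_{L+1}$$

with at most $N$ neurons in each hidden layer. Each $\sigma_i$ acts coordinatewise, and different neurons may use different continuous functions.

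Let $w_{\rm cont}(n,m)$ be the least $N$ for which these networks are dense in $C(\mathcal K,\mathbb R^m)$. Let $w_{\rm LR}(n,m)$ be the same quantity for leaky-ReLU networks with a fixed slope in $(0,1)$. The proof of Cai's Lemma 1 uses only the first and last affine layers, so it gives $w_{\rm cont}\ge\max(n,m)$.

### 2.1 Scalar outputs

**Theorem 1.** *We have $w_{\rm cont}(n,1)=n$ for $n\le2$, and $w_{\rm cont}(n,1)=n+1$ for $n\ge3$. More precisely:*

*(a) Leaky-ReLU+ABS networks of width two are dense in $C([0,1]^2,\mathbb R)$.*

*(b) For $n\ge3$, there is a Lipschitz function $f^*:\mathcal K\to[0,1]$ at uniform distance at least $1/6$ from every network of width $n$ with continuous activations.*

**Corollary 2.** *Let $n\ge3$ and $m=1$. If $\sigma$ is continuous and $\sigma(tx)/t\to\mathrm{ReLU}(x)$ locally uniformly as $t\to\infty$, then the minimum width of $\sigma$ networks for $C$-UAP is exactly $n+1$. This includes GELU, SiLU and Mish.*

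### 2.2 Vector outputs

**Theorem 3.** *The equality $w_{\rm cont}(n,m)=\max(n,m)$ holds if and only if one of the following holds:*

1) *$n=1$;*
2) *$(n,m)=(2,1)$;*
3) *$m\ge2n$;*
4) *$m=2n-1$ and $n\ge4$ is even.*

*In all these cases with $n\ge2$, leaky-ReLU+ABS networks attain this width.*

**Theorem 4.** *For all $n,m$, we have $w_{\rm LR}-1\le w_{\rm cont}\le w_{\rm LR}$. If $w_{\rm LR}>m$ and $2w_{\rm LR}\ge3n+4$, then $w_{\rm cont}=w_{\rm LR}-1$, and leaky-ReLU+ABS networks attain this width.*

For example, combined with the results of Chu & Weinkove, Theorem 4 gives $w_{\rm cont}(n,n)=2n-1$ for $n=4,7,8$.

The constructions use one known approximation result.

**(D)** *For $d\ge2$, every smooth embedding into $\mathbb R^d$ of a cube of dimension at most $d$ is a uniform limit of leaky-ReLU networks of width $d$.*

Such an embedding extends to a diffeomorphism (Palais, 1960), which can be approximated by Hwang (2025). Hwang lets the slope vary between layers. A fixed slope suffices because fixed-slope networks of width one approximate every monotone continuous function (Duan et al., 2022).

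We also use the *fold*

$$A(x_1,\dots,x_d)=(|x_1|,x_2,\dots,x_d).$$

On a compact set, it is computed by one ABS neuron and $d-1$ leaky-ReLU neurons shifted into their linear range.

## 3 Approximation in dimension two ($N=d_x=2$, $d_y=1$)

A function on the plane approximately factors through a tree, obtained by collapsing its level curves. One fold turns all the closed level curves into arcs, and a homeomorphism then shrinks the arcs. Below, PL means piecewise linear.

**Lemma 5.** *Let $f\in C([0,1]^2,\mathbb R)$ and $\varepsilon>0$. There are a finite tree $\mathcal T$ and continuous maps $q:\mathbb R^2\to\mathcal T$ and $h:\mathcal T\to\mathbb R$ such that $|f-h\circ q|<\varepsilon$ on $[0,1]^2$. Moreover, for every PL embedding $E:\mathcal T\to\mathbb R^2$, the map $E\circ q$ is a uniform limit on $[0,1]^2$ of maps $\Phi\circ A\circ\eta$, with $\Phi,\eta$ homeomorphisms of $\mathbb R^2$.*

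It remains to draw the tree with first coordinate close to $h$. The drawing may have crossings, and further folds produce them.

**Lemma 6.** *Let $\gamma:\mathcal T\to\mathbb R^2$ be a PL map of a finite tree that identifies only finitely many pairs of distinct points. Then $\gamma=\Psi\circ E$, where $E$ is a PL embedding and $\Psi$ is a composition of folds and homeomorphisms of $\mathbb R^2$.*

## 4 Connection to linking numbers ($N=d_x\ge3$, $d_y=1$)

All continuous activations reduce to the single function

$$Z(s)=\begin{cases}s,&s\le1,\\2-s,&1\le s\le2,\\s-2,&s\ge2.\end{cases}$$

**Lemma 7.** *Every continuous function $\mathbb R\to\mathbb R$ is a locally uniform limit of compositions of $Z$ and homeomorphisms of $\mathbb R$.*

Define the *pleat* $P(s,y)=(Z(s),y)$ on $\mathbb R\times\mathbb R^{n-1}$. We seek a property of functions that affine functions lack and that precomposition with a pleat or a homeomorphism cannot create.

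Put $p=\lfloor n/2\rfloor$, and take homology with coefficients in $\mathbb F=\mathbb Z/23$. For classes $a\in H_p(U)$ and $b\in H_p(V)$ in disjoint subsets of $\mathbb R^n$, set

$$\lambda(a,b)=\begin{cases}\operatorname{lk}(a,b),&n=2p+1,\\ \operatorname{lk}(\beta a,b),&n=2p.\end{cases}$$

Here $\operatorname{lk}$ is the linking number, and $\beta:H_p\to H_{p-1}$ is the Bockstein homomorphism. A homeomorphism of $\mathbb R^n$ multiplies $\lambda$ by its orientation sign.

There is a sign $\kappa$, depending only on $n$, such that $\lambda(b,a)=\kappa\lambda(a,b)$. For odd $n$, this is the symmetry of linking numbers. For even $n$, lift $a,b$ to disjoint integral chains and choose chains $\tilde a,\tilde b$ in $\mathbb R^n$ with $\partial a=23\,\partial\tilde a$ and $\partial b=23\,\partial\tilde b$. The intersection numbers $a\cdot b$ and $(a-23\tilde a)\cdot(b-23\tilde b)$ vanish. Hence $\tilde a\cdot b\equiv-a\cdot\tilde b\pmod{23}$, as required.

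For a continuous $F:\mathbb R^n\to\mathbb R$ and a component $U$ of $\{F>1/3\}$, let

$$\Pi(U)=\operatorname{im}\big(H_p(U\cap\{F>2/3\})\to H_p(U)\big).$$

**Definition 8 (Locked functions).** The function $F$ is *locked* if $\{F>1/3\}$ has distinct components $U_1,\dots,U_{11}$ with the following properties.

- **(L1)** Each $\Pi(U_i)$ is one-dimensional, with generator $a_i$.
- **(L2)** The numbers $\lambda_{ij}=\lambda(a_i,a_j)$, $i\ne j$, are nonzero, and $\lambda_{ik}\lambda_{jl}\ne\lambda_{il}\lambda_{jk}$ whenever $i,j,k,l$ are distinct.
- **(L3)** For every other component $U$, we have $\lambda(a_i,b)=0$ for all $i$ and all $b\in\Pi(U)$.

**Lemma 9.** *Let $F':\mathbb R^n\to\mathbb R$ be continuous. If $F'\circ P$ is locked, then $F'$ is locked.*

A pleat can create linked cycles, so linking alone is no obstruction. The proof shows that the new cycles obey relations incompatible with (L2). Roughly, they either come in two families that link only each other, or copy the linking numbers of another cycle.

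**Lemma 10.** *For $n\ge3$, there is a Lipschitz function $f^*:\mathcal K\to[0,1]$ such that every continuous $F:\mathbb R^n\to\mathbb R$ with $|F-f^*|<1/6$ on $\mathcal K$ is locked.*

These lemmas give Theorem 1(b). The conclusion remains true if arbitrary homeomorphisms of $\mathbb R^n$ are inserted between the layers.

## 5 Achieving the critical width for vector outputs

### 5.1 Lower bounds

One extra coordinate makes any activation invertible. Write $\operatorname{pr}$ for projection to the first $m$ coordinates.

**Lemma 11.** *Let $d\ge\max(n,m)$. Every network of width $d$ with continuous activations is a uniform limit on $\mathcal K$ of maps $x\mapsto\operatorname{pr}H(x,0)$, with $H$ a diffeomorphism of $\mathbb R^{d+1}$. For leaky-ReLU networks, diffeomorphisms of $\mathbb R^d$ suffice.*

At width $m$, the extra coordinate must decide which sheet lies on top at each self-intersection of the target. A consistent choice may not exist.

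**Lemma 12.** *Let $n\ge2$. Suppose that $n\le m\le2n-2$, or that $m=2n-1$ with $n$ odd or $n=2$. Then some $f\in C(\mathcal K,\mathbb R^m)$ is not a uniform limit of projections of smooth embeddings $\mathcal K\to\mathbb R^{m+1}$.*

### 5.2 Upper bounds

In high codimension, a single fold can replace the extra coordinate. Regard $\mathcal K$ as a smoothly embedded cube in $S^n$.

**Lemma 13.** *Let $2d\ge3n+2$. Suppose that $G:S^n\to\mathbb R^d$ is a smooth immersion and that $(G,h)$ is injective for some smooth $h:S^n\to\mathbb R$. Then $G|_{\mathcal K}$ is a uniform limit of leaky-ReLU+ABS networks of width $d$.*

## 6 Conclusion

For scalar functions of at least three variables, no continuous activation improves on the minimum width of Re LU. Thus the discontinuity in Cai's construction is necessary in these dimensions. Theorem 3 lists all dimensions in which it can be avoided.

When the critical width is not attained and $d_y\ge2$, we do not determine $w_{\rm cont}$ in general. Theorem 4 places it within one of $w_{\rm LR}$, for which we have no general formula. We also give no depth estimates.

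## A Proof of the lemmas

### A.1 Proof of Lemma 5

We may assume that $f$ is a smooth nonconstant function on $S^2=\mathbb R^2\cup\{\infty\}$. Choose finitely many disjoint short closed intervals of regular values, avoiding $f(\infty)$, that cut the range of $f$ into short gaps. Their preimages are disjoint annuli, on each of which $f$ is the projection to an interval.

Collapse each level circle in these annuli, and each closed complementary region, to a point. This gives a map $q$ onto a finite graph $\mathcal T$, which is a tree because every circle separates $S^2$. If the intervals and gaps are short enough, there is a continuous $\chi$, constant on each gap, with $|\chi(t)-t|<\varepsilon$ on the range of $f$. Then $\chi\circ f=h\circ q$ for a continuous $h$.

Given $E$, take a thin regular neighborhood $D$ of $E(\mathcal T)$. It is a disc made of vertex discs and edge bands. The collapse $c:D\to\mathcal T$ sends vertex discs to vertices and bands to edges, and $E\circ c$ is as close to the inclusion as we wish.

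Let $\widehat D$ be the double of $D$, with projection $\pi:\widehat D\to D$. Each band doubles to an annulus. Each vertex disc doubles to a sphere with one hole per incident edge. The complementary regions in $S^2$ have the same description. Choose orientation-preserving homeomorphisms between corresponding regions, matching boundary circles by their edges, and extend them over the annuli level by level. We obtain a homeomorphism $\hat\eta:S^2\to\widehat D$ with $q=c\circ\pi\circ\hat\eta$. Moving a point within its region, we can arrange that $o=\hat\eta(\infty)$ lies on $\partial D$.

Identify $D\setminus\{o\}$ with the closed half-plane. Then $\widehat D\setminus\{o\}$ becomes $\mathbb R^2$ and $\pi$ becomes $A$. Thus $\pi\circ\hat\eta=\Phi\circ A\circ\eta$, where $\eta$ is a homeomorphism of the plane and $\Phi$ embeds the half-plane. By the Schoenflies theorem, the restriction of $\Phi$ to a large rectangle extends to a homeomorphism of the plane. As $D$ gets thinner, these maps converge to $E\circ q$. ∎

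### A.2 Proof of Lemma 6

We use induction on the number of identified pairs. If $\gamma$ is not injective, the plane graph $\gamma(\mathcal T)$ contains a cycle. Some edge therefore separates its unbounded face from a bounded face. Choose an interior point of this edge that has a unique preimage $t$, with $t$ not a vertex.

The point $t$ cuts $\mathcal T$ into two subtrees $\mathcal T_\pm$. Since the chosen edge lies on a cycle, $\gamma(\mathcal T)\setminus\{\gamma(t)\}$ is connected. Hence $\gamma(\mathcal T_+)$ and $\gamma(\mathcal T_-)$ meet away from $\gamma(t)$.

Join $\gamma(t)$ to infinity by a PL ray in the unbounded face. Thicken the ray to a closed half-plane region that meets the graph only at $\gamma(t)$. A PL homeomorphism $H$ carries this region to $\{x_1\le0\}$.

Let $\gamma'$ equal $H\circ\gamma$ on $\mathcal T_+$ and its mirror image in $\{x_1=0\}$ on $\mathcal T_-$. Then $\gamma=H^{-1}\circ A\circ\gamma'$, and $\gamma'$ identifies fewer pairs. ∎

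### A.3 Proof of Lemma 7

It suffices to factor a PL function $\sigma$ with finitely many pieces, nonzero slopes, and slope one near $\pm\infty$. It has an even number of turning points. If there are none, it is a homeomorphism.

Otherwise, choose consecutive turning points $s_1<s_2$ minimizing $|\sigma(s_1)-\sigma(s_2)|$. The two adjacent intervals of monotonicity have at least as much variation. They therefore contain points $s_0<s_1$ and $s_3>s_2$ with $\sigma(s_0)=\sigma(s_2)$ and $\sigma(s_3)=\sigma(s_1)$.

Choose a PL homeomorphism $h$ with $h(s_j)=j$ such that $\sigma\circ h^{-1}$ is affine on $[0,1]$, $[1,2]$ and $[2,3]$. Then $\sigma\circ h^{-1}=\sigma'\circ Z$, where $\sigma'$ has two fewer turning points. Repeat with $\sigma'$. ∎

### A.4 Proof of Lemma 9

Put $F=F'\circ P$, $\Omega=\{F>1/3\}$ and $\Omega'=\{F'>1/3\}$, so that $\Omega=P^{-1}(\Omega')$. Let $U_i,a_i$ be as in Definition 8 for $F$. Call a class *negligible* if it is a sum of classes in the groups $\Pi(U)$ of the other components. By (L3), negligible classes pair to zero with every $a_i$.

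**Step 1: operators on chains.** Let $X=[0,1]\times\mathbb R^{n-1}$. For $j=1,2,3$, let $\iota_j:X\to[j-1,j]\times\mathbb R^{n-1}$ be the inverse of $P$ on that slab.

We use polyhedral chains modulo subdivision. We require that neither a chain nor its boundary has a simplex of its own dimension inside a hyperplane $s\in\mathbb Z$. By general position, such chains compute the homology of open sets.

Write the part of a chain $c$ in $0\le s\le3$ as

$$(x_1,x_2,x_3):=\iota_1x_1+\iota_2x_2+\iota_3x_3,$$

and call the remainder $c_{\rm out}$. Define

$$\theta c=(-x_2-x_3,\ x_2+x_3,\ 0),\qquad \theta'c=(0,\ x_1+x_2,\ -x_1-x_2).$$

For a chain $c'$ whose part in $X$ is $z$, let $P^!c'$ be $(z,-z,z)$ plus the unique lift of the part outside $X$. Put $e=P^!P_*$. Substitution gives

$$e+\theta+\theta'=1,\qquad\theta^2=\theta.\tag{1}$$

These operators commute with $\partial$. For $\theta$, cutting $c$ into slabs adds boundary terms to $x_2+x_3$. The terms from $s=2$ cancel, and the others lie in the face $s=1$ of $X$, where $\iota_1=\iota_2$. The argument for $\theta'$ uses the face $s=0$. For $P^!$, the terms from adjacent slabs cancel.

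The operators are defined integrally, so they also commute with $\beta$. Moreover, $e,\theta,\theta'$ preserve chains in any set $P^{-1}(V)$. Thus, for each component $U'$ of $\Omega'$, they act on the direct sum of the groups $\Pi(U)$ with $U$ lying over $U'$.

Let $c$ and $B$ have complementary dimensions, with images under $P$ in general position. Write $(y_1,y_2,y_3)$ for the part of $B$ in the three slabs. Only $\iota_2$ reverses orientation, so

$$c\cdot B=c_{\rm out}\cdot B_{\rm out}+x_1\cdot y_1-x_2\cdot y_2+x_3\cdot y_3.$$

It follows that

$$\theta c\cdot B=-(x_2+x_3)\cdot(y_1+y_2)=c\cdot\theta'B.$$

In the same way, $P_*$ and $P^!$ are adjoint for intersection numbers. A linking number is an intersection number with a bounding chain. Hence, for classes lying in or over different components of $\Omega'$,

$$\begin{gathered}\lambda(\theta a,b)=\lambda(a,\theta'b),\qquad \lambda(P_*a,b')=\lambda(a,P^!b'),\\ \lambda(ea,b)=\lambda(P_*a,P_*b)=\lambda(a,eb).\end{gathered}\tag{2}$$

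**Step 2: the components of $\Omega$.** Call each component $C$ of $\Omega'\cap X$ a *piece*, and put $C_j=\iota_jC$. There are three kinds of components of $\Omega$.

- *Free components.* If $C$ meets neither face of $X$, it is a component of $\Omega'$. Then $C_1,C_2,C_3$ are components of $\Omega$.
- *Doubles.* If $C$ meets only the face $s=1$, then $C_1\cup C_2$ is a component of $\Omega$. Reflection in $s=1$ preserves this component and the values of $F$ on it. If $C$ meets only $s=0$, the same holds for $C_2\cup C_3$ and reflection in $s=2$.
- *Main components.* If a component $U'$ of $\Omega'$ is not contained in the interior of $X$, removing all doubles from $P^{-1}(U')$ leaves exactly one component.

To verify the last statement, cut $U'$ along the faces of $X$ into connected sets. Those outside the slab lift homeomorphically. A piece $C$ is replaced by $C_1$, $C_3$ or $C_1\cup C_2\cup C_3$, according as it meets only $s=0$, only $s=1$, or both faces. These sets are connected and have the same incidences as before. Their union is therefore connected.

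Let $U$ be a free or main component over $U'$. We need two facts about it.

(i) *The map $P_*:\Pi(U)\to\Pi(U')$ is onto.* This is clear if $U$ is free. Otherwise, take a cycle $c'$ in $U'\cap\{F'>2/3\}$. We have $P_*P^!c'=c'$. The parts of $P^!c'$ in doubles have the form $(z,-z,0)$ or $(0,-z,z)$, and $P_*$ kills them. Thus the part in $U$ maps to $c'$.

(ii) *Applying $\theta$ and keeping only the part in $U$ is an idempotent operator on $\Pi(U)$.* On a free component, this operator is zero or the identity. On a main component, it is given by the formula for $\theta$ over pieces that meet both faces, and by zero elsewhere. So (1) applies.

**Step 3: at least three good indices.** If $U_i$ is a double, its reflection multiplies $a_i$ by a sign $\epsilon_i$. Reflections reverse $\lambda$, and $\lambda_{ij}\ne0$. Hence two doubles $U_i,U_j$ with the same mirror satisfy $\epsilon_i\epsilon_j=-1$. Three signs cannot satisfy this pairwise, so at most four of the $U_i$ are doubles.

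Over any component of $\Omega'$, at most one $U_i$ is free or main. Indeed, main components are unique, and two free copies of a piece are separated by a hyperplane and hence unlinked.

Call $k$ *good* if no double among $U_1,\dots,U_{11}$ lies over the same component as $U_k$. At least $11-8=3$ indices are good. For good $k$, the set $U_k$ is the only distinguished component over its image component. Therefore

$$\theta a_k=\theta_ka_k+\text{negligible},\qquad \theta'a_k=\theta'_ka_k+\text{negligible}$$

for some scalars $\theta_k,\theta'_k$.

For distinct good $k,l$, equation (2) gives $\theta_k\lambda_{kl}=\theta'_l\lambda_{kl}$, so $\theta_k=\theta'_l$. Since there are at least three good indices, all these scalars have a common value $\tau$. By (ii), $\tau\in\{0,1\}$. Put $\epsilon=1-2\tau=\pm1$. Equation (1) now gives

$$ea_k=\epsilon a_k+\text{negligible}\qquad(k\text{ good}).\tag{3}$$

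**Step 4: no $U_i$ is a double.** Suppose that $U_i=C_1\cup C_2$; the other case is symmetric. Let $z=P_*a_i\in H_p(C)$. Then

$$ea_i=(\iota_1-\iota_2)z+\iota_3z.$$

The operator $(\iota_1-\iota_2)P_*$ preserves $\Pi(U_i)$. Its square is zero because $P_*(\iota_1-\iota_2)=0$. Since $\Pi(U_i)$ is one-dimensional, the operator vanishes there. Thus $ea_i=\iota_3z$ lies in $\Pi(U)$, where $U$ is the main component containing $C_3$.

For every good $k$, equations (2) and (3) give

$$\lambda(ea_i,a_k)=\epsilon\lambda_{ik}\ne0.$$

By (L3), $U=U_j$ for some $j$, and so $ea_i=\mu a_j$ for a scalar $\mu$. The indices $i,j$ are distinct, and neither is good. Hence $\epsilon\lambda_{ik}=\mu\lambda_{jk}$ for all good $k$. Taking two good indices contradicts (L2).

**Step 5: descent.** All eleven indices are therefore good, and the $U_i$ lie over distinct components $U_i'$. Put $a_i'=P_*a_i$. By (2) and (3),

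$$\lambda(a_i',a_j')=\epsilon\lambda_{ij},$$

so (L2) holds for $F'$. In particular $a_i'\ne0$, and (i) gives (L1).

Finally, let $b'\in\Pi(U')$ for any other component $U'$. The class $P^!b'$ is negligible, so $\lambda(a_i',b')=\lambda(a_i,P^!b')=0$. This is (L3). ∎

### A.5 Proof of Lemma 10

We first construct disjoint connected compact $p$-dimensional polyhedra $M_1,\dots,M_{11}\subset\mathbb R^n$ such that

$$H_p(M_i)=\mathbb Fa_i,\qquad\lambda(a_i,a_j)=i+\kappa j\quad(i\ne j).$$

These numbers have the symmetry required of $\lambda$. They satisfy (L2), since $0<|i+\kappa j|<23$ and

$$(i+\kappa k)(j+\kappa l)-(i+\kappa l)(j+\kappa k)=\kappa(i-j)(l-k).$$

A general-position PL map of a $p$-complex into $\mathbb R^n$ identifies only finitely many pairs of points, because $n\ge2p$. For a connected complex, these identifications only add circles as wedge summands, up to homotopy. For $p\ge2$, they do not change $H_p$.

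For odd $n$, let $M_1$ be a $p$-sphere. For even $n$, we have $p\ge2$. In that case, let $M_1$ be a general-position image of the Moore complex $S^{p-1}\cup_{23}D^p$, so that $\beta a_1\ne0$.

Suppose that $M_1,\dots,M_{j-1}$ are constructed, and let $V$ be the complement of their union. It is connected because $n-p\ge2$. The classes $a_i$ (for odd $n$) or $\beta a_i$ (for even $n$) are nonzero and lie in different components, so they are linearly independent. Alexander duality gives $b\in H_p(V)$ with $\lambda(a_i,b)=i+\kappa j$ for all $i<j$.

If $p=1$, represent $b$ by an embedded polygon $M_j$. If $p\ge2$, represent $b$ by a simplicial cycle with coefficients in $\{1,\dots,22\}$, and build an abstract complex $Q$ as follows. Start with the $(p-1)$-skeleton of the support, and attach each oriented $p$-simplex as many times as its coefficient. Then join the interiors of all these cells by oriented connected sums.

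The top stratum of $Q$ is a connected oriented manifold, and its fundamental chain is a cycle modulo $23$. Hence $H_p(Q)$ is one-dimensional. Mapping the connecting tubes along paths in $V$ gives a map $Q\to V$ that represents $b$. Let $M_j$ be its image after a general-position perturbation. For even $n$, the relation $\lambda(a_j,a_1)\ne0$ shows that $\beta a_j\ne0$. This completes the induction.

Scale and translate $M=\bigcup M_i$ into the interior of $\mathcal K$. Choose $t_0>0$ so that, for $0<t\le t_0$, the open $t$-neighborhood of $M$ lies in the interior of $\mathcal K$ and deformation retracts to $M$. Put

$$f^*(x)=\max\{0,\ 1-\operatorname{dist}(x,M)/t_0\}.$$

If $|F-f^*|<1/6$ on $\mathcal K$, then within $\mathcal K$ we have

$$M\subset\{F>2/3\}\subset\{f^*>1/2\}\subset\{F>1/3\}\subset\{f^*>1/6\}.$$

The third and fifth sets deformation retract to $M$. Consequently, the components $U_i$ of $\{F>1/3\}$ containing the $M_i$ are distinct, and $\Pi(U_i)=\mathbb Fa_i\ne0$.

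No component meets $\partial\mathcal K$. Any other component inside $\mathcal K$ misses $\{F>2/3\}$, so its group $\Pi$ is zero. Cycles outside the convex set $\mathcal K$ do not link cycles inside it. Thus (L3) holds. ∎

### A.6 Proof of Lemma 11

Pad the network so that its layers act on $\mathbb R^d$, and approximate its activations by smooth functions. Approximate the affine layers by invertible ones. For leaky-ReLU, the smoothed activations can be chosen to be diffeomorphisms of $\mathbb R$, which proves the second assertion.

In general, add a coordinate $t$, initially zero and unchanged by the affine layers. Apply the activations one neuron at a time. Replace the activation $\sigma$ in coordinate $i$ by

$$(x_i,t)\longmapsto(\sigma(x_i)+t,\ \delta x_i).$$

For $\delta\ne0$, this is a diffeomorphism. For $\delta=0$, it applies $\sigma$ and keeps $t=0$. The composite is continuous in $(\delta,x)$, so it converges uniformly on $\mathcal K$ as $\delta\to0$. ∎

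### A.7 Proof of Lemma 12

**A crossing number.** Let $f$ be smooth, and put $\psi(x,y)=f(x)-f(y)$. Let $\Gamma$ be a compact curve of pairs of distinct interior points, invariant under exchanging $x$ and $y$. Assume that $\psi=0$ and that $d\psi$ is onto along $\Gamma$.

For $\xi\in\Gamma$, let $D_\xi$ be the $m$-disc of a small fixed radius centered at $\xi$ and orthogonal to $\ker d\psi_\xi$. The exchange permutes these discs, and $\psi$ maps each of them diffeomorphically onto a neighborhood of $0$.

Suppose that $(g,h):\mathcal K\to\mathbb R^m\times\mathbb R$ is an embedding with $g$ sufficiently close to $f$. The map

$$(x,y)\mapsto\big(g(x)-g(y),\ h(x)-h(y)\big)$$

sends $D_\xi$ into $\mathbb R^{m+1}\setminus\{0\}$ and sends $\partial D_\xi$ off the vertical axis. Its intersection number with the whole axis is odd. Let $u(\xi)\in\mathbb Z/2$ be its intersection number with the upper half-axis. Then $u$ is locally constant, and

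$$u(x,y)+u(y,x)=1.\tag{4}$$

**All cases except $(2,3)$.** Write $n=1+2k+j$ with $j\in\{0,1\}$, and put $m_0=2n-1-j$. Consider

$$f:S^1\times\mathbb C^k\times\mathbb R^j\to S^1\times\mathbb C^{2k}\times\mathbb R^j,\qquad f(z,v,t)=(z^2,v,zv,t).$$

Identify the source with an open subset of $\mathcal K$ and the target with an open subset of $\mathbb R^{m_0}$. Extend $f$ from a neighborhood of the core circle to $\mathcal K$.

The pairs $((z,0,0),(-z,0,0))$ form a curve $\Gamma$ as above, because the subspaces $\{(v,zv)\}$ and $\{(v,-zv)\}$ span $\mathbb C^{2k}$. This curve is connected, so $u$ is constant. That contradicts (4).

For $m<m_0$, use the first $m$ coordinates of $f$. Appending the remaining coordinates to an approximating embedding reduces the claim to the case $m_0$.

**The case $(2,3)$.** Giller (1982) constructed a self-transverse immersion $f:S^2\to\mathbb R^3$ for which no smooth $h$ makes $(f,h)$ an embedding. Identify $\mathcal K$ with a square in $S^2$ whose interior contains all double points. Let $\Gamma$ consist of all double pairs.

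Suppose that a close embedding $(g,h)$ exists, and perturb it to general position. Near a triple point of $f$, number the sheets $1,2,3$, and write $u_{ij}$ for the corresponding values of $u$.

On sheet $i$, the points at which $g$ meets sheet $j$ with $i$ on top form a curve. It lies close to the original double segment and follows that segment with multiplicity $u_{ij}$ modulo two. The two double segments on sheet $i$ cross once. Hence, for $\{i,j,k\}=\{1,2,3\}$, the number of triple intersections with sheet $i$ on top is $u_{ij}u_{ik}$ modulo two.

The total number of triple intersections of these sheets is odd. Thus $u_{ij}=u_{ik}=1$ for some $i$. Together with (4), this shows that the relation $u=1$ linearly orders the sheets at every multiple point of $f$.

Over a small ball in $\mathbb R^3$, choose constant heights on the sheets of $f$ in this order. Patch these heights with a partition of unity pulled back from $\mathbb R^3$. The result lifts $f$ to an embedding, a contradiction. ∎

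### A.8 Proof of Lemma 13

**Separating the double points.** Embeddings of $S^n$ form an open set, and $3n<2d$. We may therefore assume that $G$ is self-transverse and has no triple points. Let $\Delta^+$ and $\Delta^-$ consist of the upper and lower points of the double pairs, as measured by $h$. They are disjoint closed submanifolds of dimension $2n-d\le(n-2)/2$, possibly empty.

Delete a point outside $\mathcal K\cup\Delta^+\cup\Delta^-$, and identify the rest of $S^n$ with $\mathbb R^n$. The directions from $\Delta^+$ to $\Delta^-$ form a set of dimension at most $n-2$. So we can translate $\Delta^+$ arbitrarily far in some direction without meeting $\Delta^-$. By isotopy extension, we may choose the coordinates so that $\pm x_1>0$ on $\Delta^\pm$.

Let $Q$ be a large cube centered at $0$ and containing $\mathcal K$, and put $\Sigma=Q\cap\{x_1=0\}$.

**Placing the crease.** An open box $O\supset\Sigma$ has closure disjoint from $\Delta^\pm$. A thin tubular neighborhood of $G(O)$ has the form $O\times\mathbb R^{d-n}$ and meets $G(S^n)$ only in $O\times\{0\}$. In it, choose a smooth convex body on one side of the last coordinate hyperplane, with a flat face containing a neighborhood of $\Sigma\times\{0\}$.

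This gives a smooth closed $d$-ball $C$ with three properties:

- its interior misses $G(S^n)$;
- it misses $G(\Delta^\pm)$;
- its boundary contains the image of a neighborhood of $\Sigma$.

Since $d-n\ge2$, the complement of $G(S^n)$ in $S^d=\mathbb R^d\cup\{\infty\}$ is connected. After applying to $C$ a diffeomorphism supported in this complement, we may assume that $\infty$ is an interior point of $C$. By the disc theorem (Palais, 1960), $B=S^d\setminus\operatorname{int}C$ is a smooth closed ball. It lies in $\mathbb R^d$ and contains $G(S^n)$.

Remove from $B$ a boundary point outside $G(S^n)$. Parametrize the remainder by a diffeomorphism $\Phi$ from $[0,\infty)\times\mathbb R^{d-1}$, and write $\Phi^{-1}\circ G=(t,G')$. Then $t\ge0$, with $t=0$ near $\Sigma$ and $t>0$ on $\Delta^\pm$.

**Unfolding.** On $Q$, define

$$E(x)=\big(\operatorname{sign}(x_1)\,t(x),\ G'(x)\big).$$

This is a smooth immersion, and $G=\Phi\circ A\circ E$. It is injective because its first coordinate has opposite signs at the two points of each double pair.

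Apply (D) to $E|_{\mathcal K}$ and to the restriction of $\Phi$ to a large cube. Inserting the fold between the two networks gives the approximation. ∎

## B Proof of the main results

### B.1 Proof of Theorem 1

(a) Given $f$ and $\varepsilon$, take $\mathcal T,q,h$ from Lemma 5. Choose a general-position PL map $\gamma:\mathcal T\to\mathbb R^2$ whose first coordinate is within $\varepsilon$ of $h$. Write $\gamma=\Psi\circ E$ by Lemma 6. By Lemma 5, the first coordinate of $\Psi\circ\Phi\circ A\circ\eta$ is within $3\varepsilon$ of $f$ for suitable $\Phi,\eta$.

Every factor is a fold or a homeomorphism of the plane. Such homeomorphisms are locally uniform limits of diffeomorphisms (Munkres, 1960). Now apply (D).

(b) Take $f^*$ from Lemma 10, and suppose that a network of width $n$ has error less than $1/6$. Pad its hidden layers to dimension $n$, and perturb their affine maps to be invertible. Apply Lemma 7 to each neuron. This gives a function

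$$F=\ell\circ G_r\circ\dots\circ G_1$$

whose error on $\mathcal K$ is still less than $1/6$. Here $\ell$ is affine, and each $G_i$ is either $P$ or a homeomorphism of $\mathbb R^n$.

By Lemma 10, $F$ is locked. Being locked is invariant under homeomorphisms. Using Lemma 9 for the pleats, we can remove $G_1,\dots,G_r$ in turn and conclude that $\ell$ is locked. But $\{\ell>1/3\}$ has at most one component, a contradiction.

Width $n+1$ suffices by Hanin & Sellke (2017). The case $n=1$ is Theorem 5 of Cai (2023). ∎

### B.2 Proof of Corollary 2

Rescaled $\sigma$ networks approximate ReLU networks of the same width, so width $n+1$ suffices. Theorem 1(b) excludes width $n$. ∎

### B.3 Proof of Theorem 3

**Necessity.** If $n\ge3$ and $m\le n$, apply Theorem 1(b) to the first output coordinate. Every other pair outside the list satisfies the hypotheses of Lemma 12. For these pairs, Lemma 11 excludes width $m$.

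**Sufficiency.** Case 1 is Cai's Theorem 5, and case 2 is Theorem 1(a). For $m>2n$, smooth embeddings are dense, so (D) applies.

It remains to treat $m=2n$ with $n\ge2$, and $m=2n-1$ with $n\ge4$ even. In both cases $2m\ge3n+2$.

Extend the target continuously to $S^n$. The tangent bundle of $S^n$ embeds in the trivial bundle of rank $m>n$. Hirsch's theorem (1959) therefore approximates the extension uniformly by immersions $G:S^n\to\mathbb R^m$. Take $G$ self-transverse and without triple points, and put

$$\Gamma=\{(x,y):x\ne y,\ G(x)=G(y)\}.$$

We claim that exchanging $x$ and $y$ preserves no component of $\Gamma$. For $m=2n$, this holds because $\Gamma$ is finite. For $m=2n-1$, the set $\Gamma$ is a union of circles, oriented as a regular zero set of $G(x)-G(y)$. The exchange multiplies this orientation by $(-1)^{n+m}=-1$. A fixed-point-free involution of a circle preserves orientation, which proves the claim.

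Choose one component from each exchanged pair. Since there are no triple points, the first and second points of the chosen pairs form disjoint compact sets. Let $h$ be a smooth function equal to $1$ on the first set and $-1$ on the second. Then $(G,h)$ is injective, and Lemma 13 applies with $d=m$. ∎

### B.4 Proof of Theorem 4

The inequality $w_{\rm cont}\le w_{\rm LR}$ is immediate. Lemma 11 and (D) give $w_{\rm LR}\le w_{\rm cont}+1$.

Under the additional hypotheses, put $d=w_{\rm LR}-1$, so that $d\ge m$ and $2d\ge3n+2$. By Lemma 11, every target is a uniform limit of maps $\operatorname{pr}H(x,0)$, with $H$ a diffeomorphism of $\mathbb R^{d+1}$.

The cube $\mathcal K\times\{0\}$ lies in the boundary of a smooth convex body in $\mathbb R^{n+1}\times\{0\}$. Restricting $H$ to this boundary gives an embedded $n$-sphere with a nowhere-zero normal field. The local compression theorem (Rourke & Sanderson, 2001, Theorem 4.4) states that, for $d>n$, such an embedding can be moved by an arbitrarily small uniform distance to an embedding $(G,h)$ whose projection $G$ to $\mathbb R^d$ is an immersion.

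Lemma 13 approximates $G|_{\mathcal K}$ by leaky-ReLU+ABS networks of width $d$. Their first $m$ outputs approximate the target. ∎
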